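# Erasing Multiple Edges Loses No Information: Efficient Inference for Caron–Fox Graphs up to Rapid Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Caron–Fox graph is obtained by drawing a multigraph from a completely random measure (CRM) and erasing the multiplicities. Applications use the erased graph, whereas the existing likelihood theory concerns the multigraph. We prove that erasure, which removes a positive fraction of the edges, asymptotically loses no information. The main step is to recover the total mass of the CRM from the erased degrees with bounded mean square error. This yields a common local Gaussian expansion of the two likelihoods over a nonparametric class of Lévy intensities, including rapidly varying ones. The conclusion fails once a deterministic component makes the number of edges linear in the number of nodes. For the generalized gamma and mixed generalized gamma families, we deduce Le Cam equivalence of the two experiments and a Bernstein–von Mises theorem for the exact simple-graph posterior. At rapid variation we find the Fisher information in closed form and obtain an asymptotically optimal test of extreme sparsity.

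## 1 Introduction

Completely random measures provide exchangeable models for sparse networks (Caron and Fox, 2017; Veitch and Roy, 2015; Borgs et al., 2018). A graph of size $t$ has of order $t^2$ edges and, up to a slowly varying factor, $t^{1+\alpha}$ nodes, where $\alpha$ is the index of variation of the CRM (Caron et al., 2023). Kilian, Guedj and Caron (2025) reached the endpoint $\alpha=1$ with their mixed generalized gamma (mGG) process, whose graphs have of order $N\log N$ edges on $N$ nodes. They fix $\alpha=1$ and estimate three other parameters by Markov chain Monte Carlo. This leaves two questions open. Is the posterior trustworthy? Can the data tell whether $\alpha$ equals one?

The obstacle is that the data form a simple graph. Its likelihood sums over order $t^2$ unobserved multiplicities and integrates over a weight for every node. We know of no limit theorem for this likelihood, even for the original generalized gamma (GG) model.

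The closest work is that of Naulet, Rousseau and Caron (2021). They prove asymptotic normality of the posterior built from the GG *multigraph* likelihood, with $\alpha<1$ and allowing misspecification. Their Section 2.3 leaves open the asymptotic normality of the score, and so gives only a bound on coverage. Veitch and Roy (2019) and Naulet, Roy, Sharma and Veitch (2021) study estimators that do not use the likelihood. Xu et al. (2026) fit a composite likelihood that treats the degree counts as independent. For the related Pitman–Yor partitions, likelihood theory is due to Franssen and van der Vaart (2022) and Koriyama et al. (2022).

In this article we show that the simple graph is asymptotically as informative as the multigraph, and we use this to answer both questions. Rapid variation is the critical case, for the following reason. The counts of low-degree nodes fluctuate by $\sqrt N$, and an error $e$ in the total mass of the CRM moves their centring by $eN/t$. One therefore needs $e\ll t/\sqrt N$. At $\alpha=1$ this tolerance is only $\sqrt{\log t}$, while the mass itself fluctuates by $\sqrt t$. We show that $e=O(1)$ is attainable. When $N\asymp t^2$ even this is insufficient, and information is lost. Table 1 lists the resulting rates.

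**Table 1:** Order of the posterior spread for a graph of size $t$ with $N$ nodes. Here $c$ is the scale parameter and $b$ the exponential tilt. Observing the multigraph improves neither the rates nor the constants.

| Family | $\alpha$ | $\log c$ | $b$ |
|---|---|---|---|
| GG | $N^{-1/2}$ | n/a | $t^{-1/2}$ |
| mGG, $\alpha<1$ | $N^{-1/2}\log N$ | $N^{-1/2}\log^3N$ | $t^{-1/2}$ |
| mGG, $\alpha=1$ unknown | $N^{-1/2}\log^{1/2}N$ | $N^{-1/2}\log^{5/2}N$ | $t^{-1/2}$ |
| mGG, $\alpha=1$ known | n/a | $N^{-1/2}\log^{3/2}N$ | $t^{-1/2}$ |

Section 2 describes the models. Section 3 compares the two likelihoods for general Lévy intensities. Section 4 treats posterior inference, and Section 5 discusses the scope of the results. Proofs and quoted results are in the supplementary material.

**Asymptotic notation.** Limits are taken along an arbitrary sequence $t\to\infty$. We write $x\lesssim y$ if $x\le Cy$ for a constant $C$, and $x\asymp y$ if also $y\lesssim x$. Convergence in distribution is denoted by $\Rightarrow$.

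## 2 Caron–Fox Graphs

### 2.1 Background

Let $\rho$ be a Lévy intensity on $(0,\infty)$ with finite mean $m=\int w\rho(w)\,dw$. The weights $(W_i)$ of the CRM on $[0,t]$ form a Poisson process with intensity $t\rho$, and $S=\sum_iW_i$ is the total mass. Given the weights, the multigraph $\mathcal M_t$ has independent numbers $Q_{ij}\sim\mathrm{Poisson}(W_iW_j)$ of directed edges. We write $D$ for their sum.

The simple graph $\mathcal G_t$ has edge indicators $Z_{ij}=\mathbf 1\{Q_{ij}+Q_{ji}>0\}$. As in Kilian et al. (2025), loops are retained. Both graphs are observed up to isomorphism and without their isolated nodes.

Let $d_i=\sum_{j\ne i}Z_{ij}$. We write $N_t$ for the number of nodes, $N_{t,j}$ for the number with $d_i=j$, and $\tilde N_{t,2}=\sum_{j\ge2}N_{t,j}$.

### 2.2 A class of Lévy intensities

For $\kappa\in(0,1)$, let $\mathcal R_\kappa$ be the set of positive $C^1$ intensities with $\rho(1)\ge\kappa$, $m\le1/\kappa$ and
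$$1+\kappa+\kappa w\ \le\ -\frac{w\rho'(w)}{\rho(w)}\ \le\ 2+\frac w\kappa,\qquad w>0.\tag{1}$$
Regular variation is not required. We write $\rho_t\to\rho$ when all these intensities belong to one class $\mathcal R_\kappa$ and $\int w|\rho_t-\rho|\,dw\to0$.

**Mixed generalized gamma.** Take the mGG intensity of Kilian et al. (2025) with parameters $(\alpha,\tau,\beta,c,\eta)$ and $\tau=0$. In terms of $a=\log(\eta/\alpha)$, $\zeta=\log c$ and $b=\beta/c$, it is
$$\rho_\theta(w)=e^{a}\int_0^\alpha\frac{s\,e^{\zeta s}}{\Gamma(1-s)}\,w^{-1-s}e^{-bw}\,ds,\tag{2}$$
where $\theta=(\alpha,a,\zeta,b)\in\Theta=(0,1]\times\mathbb R^2\times(0,\infty)$. The submodel with $\alpha=1$, which they fit to data, is denoted by mGG$_1$.

**Generalized gamma.** Here $\rho_\theta(w)=e^a\alpha w^{-1-\alpha}e^{-bw}/\Gamma(1-\alpha)$, with $\theta=(\alpha,a,b)$ and $\alpha\in(0,1)$.

In all three families, $-w\rho_\theta'/\rho_\theta=1+\bar s(w)+bw$, where $\bar s(w)\in(0,1)$ is a weighted mean of the indices and is nonincreasing in $w$. Compact parameter sets therefore lie in one class $\mathcal R_\kappa$. By Scheffé's lemma, $\theta_t\to\theta$ implies $\rho_{\theta_t}\to\rho_\theta$.

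## 3 Information in the Simple Graph

### 3.1 Recovery of the total mass

Let $\mathcal F$ be the space of $g\in C^2[0,\infty)$ with $g(0)=0$ and $\|g\|_{\mathcal F}=\|g'\|_\infty+\|g''\|_\infty<\infty$.

**Theorem 3.1 (Recovery from degrees).** *Let $\rho\in\mathcal R_\kappa$, $t\ge1$ and $g\in\mathcal F$. There are a constant $F_0$ and a function $F$ with $F(0)=0$, depending on $(\rho,t)$ and linearly on $g$, such that $\hat S(g)=F_0+\sum_iF(d_i/t)$ satisfies*
$$\mathbb E\Big(\hat S(g)-\sum_ig(W_i)\Big)^2\le C_\kappa\|g\|_{\mathcal F}^2 .$$

We write $\hat S$ for the statistic obtained from $g(w)=w$. Thus $\hat S-S=O_P(1)$, although $S$ has variance of order $t$.

### 3.2 Local asymptotic normality

For $j\ge1$ and $u>0$, define
$$\lambda_j(u)=t\int_0^\infty e^{-uw}\frac{(uw)^j}{j!}\,\rho(w)\,dw,\qquad u_t=2mt,\qquad u_\pm=u_t\pm t^{2/3}.$$
Consider two sequences $\rho_t\to\rho$ and $\tilde\rho_t\to\rho$. The quantities $\lambda_j$, $u_t$, $u_\pm$ and $\hat S(g)$ refer to $\rho_t$, and $\tilde\lambda_j$ refers to $\tilde\rho_t$.

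**Definition 3.2.** The pair $(\rho_t,\tilde\rho_t)$ has *tangent* $(x,g)\in\ell^2\times\mathcal F$ if, for $u=u_-$ and for $u=u_+$,
$$\sum_{j\ge1}\bigg(\frac{\tilde\lambda_j(u)-\lambda_j(u)}{\sqrt{\lambda_j(u)}}-x_j-\sqrt{\frac{\lambda_j(u)}t}\;g\Big(\frac ju\Big)\bigg)^2\to0.\tag{3}$$

The sequence $x$ describes the perturbation on nodes of bounded degree. The function $g$ describes it on nodes with weights of order one.

Let $\Lambda_t^{\mathcal M}$ and $\Lambda_t^{\mathcal G}$ be the likelihood ratios of $\tilde\rho_t$ to $\rho_t$ for the multigraph and for the simple graph. Define the simple-graph statistic
$$\Delta_t(x,g)=\sum_{j\le J_t}x_j\frac{N_{t,j}-\lambda_j(2\hat S)}{\sqrt{\lambda_j(u_t)}}+\frac{\hat S(g)-t\int g\rho_t}{\sqrt t},\tag{4}$$
with $\lambda_j(u)=0$ for $u\le0$.

**Theorem 3.3 (Erasure loses no information).** *Let $\rho_t\to\rho$. There is a sequence $J_t\to\infty$ such that, under $\rho_t$ and for every $(x,g)\in\ell^2\times\mathcal F$,*
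$$\Delta_t(x,g)\Rightarrow\mathcal N(0,\sigma^2),\qquad\sigma^2=\sum_jx_j^2+\int g^2\rho .$$
*If $(\rho_t,\tilde\rho_t)$ has tangent $(x,g)$, then both $\log\Lambda^{\mathcal M}_t$ and $\log\Lambda^{\mathcal G}_t$ equal $\Delta_t(x,g)-\sigma^2/2+o_P(1)$, and*
$$\mathbb E\,|\Lambda_t^{\mathcal M}-\Lambda_t^{\mathcal G}|\to0 .$$

### 3.3 Failure at linear edge growth

Add to the CRM a deterministic component equal to $\gamma$ times Lebesgue measure. Each edge endpoint that falls on this component is a new node of degree one. The numbers of nodes and edges are then both of order $t^2$.

**Proposition 3.4.** *Fix $\rho\in\mathcal R_\kappa$ and $\gamma>0$. For testing $\gamma$ against $\gamma+1/t$,*
$$\liminf_t\mathbb E\,|\Lambda_t^{\mathcal M}-\Lambda_t^{\mathcal G}|>0 .$$
*No sequence of randomizations of $\mathcal G_t$ reproduces the law of $\mathcal M_t$ under both hypotheses with vanishing total variation error.*

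## 4 Posterior Inference

### 4.1 Rates and Fisher information

For an mGG parameter $\theta$, put
$$L=\zeta+\log u_t,\qquad n=\frac{t\,e^{a+\alpha L}}{L},\qquad\omega=\Big(1-\alpha+\frac1L\Big)^{-1/2}.$$
For GG, set $\zeta=0$ and $n=te^{a+\alpha L}$. In both cases $N_t/n\to1$ in probability (Section S2.5). For an increment $\delta$ of the parameter, define local coordinates $h=R_t\delta$ by
$$\begin{aligned}h_1&=\sqrt n\,\{\delta_a+(\alpha-1/L)\delta_\zeta+L\delta_\alpha\},&h_2&=\omega\sqrt n\,\{\delta_\alpha+\delta_\zeta/L^2\},\\ h_3&=-\omega\sqrt n\,\delta_\zeta/L^3,&h_4&=\sqrt t\,\delta_b .\end{aligned}\tag{5}$$
For GG we have $\delta_\zeta=0$, and for mGG$_1$ we have $\delta_\alpha=0$. In these two families the coordinate $h_3$ is dropped, and it is read as zero in (6) and (7).

Let $p_j(s)=\frac sj\prod_{i=1}^{j-1}(1-s/i)$ be the Sibuya probabilities and $H_k=\sum_{i\le k}1/i$, with $H_0=0$. For $\alpha<1$ set
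$$x_j(h)=\frac{h_1p_j(\alpha)+\sqrt{1-\alpha}\,\{h_2p_j'(\alpha)+h_3p_j''(\alpha)\}}{\sqrt{p_j(\alpha)}}.\tag{6}$$
For $\alpha=1$ take the limit of this expression:
$$x_1(h)=h_1,\qquad x_j(h)=\frac{-h_2+2h_3(H_{j-2}-1)}{\sqrt{j(j-1)}},\quad j\ge2.\tag{7}$$

Throughout this section the true parameter is a sequence $\theta_t\to\theta_*\in\Theta$ in one of the three families. The matrix $R_t$ is computed at $\theta_t$, and $x(h)$ at $\alpha_*$.

**Proposition 4.1 (Fisher information).** *If $\tilde\theta_t\in\Theta$ and $R_t(\tilde\theta_t-\theta_t)\to h$, then $(\rho_{\theta_t},\rho_{\tilde\theta_t})$ has tangent $(x(h),\,w\mapsto-h_4w)$. The matrix $I$ defined by*
$$h^\top Ih=\|x(h)\|^2+h_4^2\int w^2\rho_{\theta_*}$$
*is positive definite. For mGG with $\alpha_*=1$,*
$$I=\operatorname{diag}\Big(1,\ 1,\ \frac{2\pi^2}3,\ \int w^2\rho_{\theta_*}\Big).$$

By Theorem 3.3, both log-likelihood ratios equal $h^\top\Delta_t-\frac12h^\top Ih+o_P(1)$, for a $\mathcal G_t$-measurable vector $\Delta_t\Rightarrow\mathcal N(0,I)$.

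### 4.2 Asymptotic normality and equivalence

We use the prior $d\eta/\eta$, which is flat in $a$, together with a positive continuous probability density for the other parameters. The law of the graph depends on $(t,a)$ only through $te^a$, so inference on $te^a$ and the other parameters does not require knowing $t$. The posterior $\Pi(\cdot\mid\mathcal G_t)$ is proper for every nonempty graph, by Lemma S3.

**Theorem 4.2 (Bernstein–von Mises).** *Let $\mathcal N_t$ be the law $\mathcal N(I^{-1}\Delta_t,I^{-1})$ conditioned on the set $R_t(\Theta-\theta_t)$. Under $\theta_t$,*
$$\big\|\Pi\big(R_t(\theta-\theta_t)\in\cdot\mid\mathcal G_t\big)-\mathcal N_t\big\|_{\mathrm{TV}}\to0\quad\text{in probability}.$$

The conditioning matters only for mGG with $\alpha_*=1$. In all other cases, equal-tailed credible intervals for linear functions of $\theta$ have asymptotically exact frequentist coverage. Since $\theta_t$ may vary, this holds uniformly on compact sets of such parameters.

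Now impute the multiplicities from their posterior, using the kernel
$$\Psi(G,\cdot)=\int\mathbb P_\theta(\mathcal M_t\in\cdot\mid\mathcal G_t=G)\,\Pi(d\theta\mid G).$$
The empty graph is mapped to itself. This kernel depends neither on the true parameter nor on $t$. Let $P^{\mathcal G}_{\theta,t}$ and $P^{\mathcal M}_{\theta,t}$ be the laws of the two graphs.

**Theorem 4.3 (Le Cam equivalence).** *In each of the three families and for every compact $\Theta_0\subset\Theta$,*
$$\sup_{\theta\in\Theta_0}\big\|P^{\mathcal G}_{\theta,t}\Psi-P^{\mathcal M}_{\theta,t}\big\|_{\mathrm{TV}}\to0 .$$

Every multigraph procedure therefore has a simple-graph version with asymptotically the same risk, for every bounded loss.

### 4.3 Testing extreme sparsity

Let $\Phi$ be the standard normal distribution function and $z_\epsilon=\Phi^{-1}(1-\epsilon)$. Write $\mathcal N_+(y)$ for $\mathcal N(y,1)$ conditioned on $[0,\infty)$. Set
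$$\sigma_t=\sqrt{\frac{3L}{2\pi^2n}},\qquad\hat\sigma_t=\sqrt{\frac3{2\pi^2\tilde N_{t,2}}}.$$

**Corollary 4.4 (Optimal test of rapid variation).** *In the mGG family, suppose that $(1-\alpha_t)/\sigma_t\to z\in[0,\infty)$.*

1. *The posterior law of $(1-\alpha)/\hat\sigma_t$ is within $o_P(1)$ in total variation of $\mathcal N_+(z+\xi_t)$, where $\xi_t\Rightarrow\mathcal N(0,1)$.*
2. *Reject $\alpha=1$ when the median of this posterior exceeds that of $\mathcal N_+(z_\epsilon)$. The rejection probability tends to $\Phi(z-z_\epsilon)$.*
3. *Consider any sequence of tests, even based on $\mathcal M_t$, with asymptotic level at most $\epsilon$ along every convergent parameter sequence with $\alpha=1$. Its power at $\theta_t$ is at most $\Phi(z-z_\epsilon)+o(1)$.*

The detection boundary is thus $1-\alpha\asymp\sqrt{\log N_t/N_t}$.

## 5 Discussion

In the mGG$_1$ model, (5) shows that $\log(\eta c)$ has posterior spread $\tilde N_{t,2}^{-1/2}$, while $\log c$ and $\log\eta$ each have a spread $L$ times larger. The posterior therefore concentrates on a ridge. This agrees with the nearly identical convergence diagnostics for $c$ and $\eta$ in Kilian et al. (2025), and it suggests sampling in the coordinates (5).

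Their prior $d\beta/\beta$ cannot be used in Theorem 4.2, because it gives an improper posterior. Indeed, as $\beta\to0$ the law of the weights converges in total variation to the untilted one, so the likelihood has a positive limit.

Our results assume a well-specified model with exponential tails, and we have kept $\tau=0$. For general intensities the equivalence is local, in the sense of Definition 3.2. Whether it holds globally over an infinite-dimensional smoothness class remains open.

---

# Supplementary material

Sections S1 and S2 contain the proofs. Section S3 states the three quoted results, labelled (B1) to (B3).

## S1 Proofs of Section 3

Put $K(v,w)=1-e^{-2vw}\le2vw$ and $\mu(w)=\int K(v,w)\rho(v)\,dv$. A node of weight $w$ added to the graph has $Y_w\sim\mathrm{Poisson}(t\mu(w))$ neighbours. Implicit constants may depend on $\kappa$, and on $j$ when $j$ is fixed.

### S1.1 Secondary lemma

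**Lemma S1.** *Let $\rho\in\mathcal R_\kappa$ and $t\ge1$.*

1. *We have $\int we^{\kappa w/2}\rho\lesssim1$, $\ (1+w)^{\kappa-1}\lesssim\mu'(w)\lesssim1$, $\ w|\mu''(w)|\lesssim1$ and $\mu(w)\ge w\mu'(w)$.*
2. *For all $j$ and $u$,*
$$0\le u\lambda_j'(u)=j\lambda_j(u)-(j+1)\lambda_{j+1}(u)\le\Big(1+\frac j{\kappa u}\Big)\lambda_j(u).$$
3. *For fixed $j$ and $u\asymp t$, we have $\lambda_j(u)\gtrsim\rho(1/t)\gtrsim t^{1+\kappa}$. Along a sequence $\rho_t\to\rho$, we have $\sum_j(1+j/u)^2\lambda_j(u)=o(t^2)$ for $u\asymp t$.*
4. *For fixed $j$, the expected number of nodes with $d_i\le j$ that carry a loop or a multiple edge is $O(\rho(1/t)/t)$.*

**Proof.** (1) Since $\rho$ decreases, $\rho(1)\le2m$. Integrating (1) gives $\rho(w)\lesssim e^{-\kappa w}$ for $w\ge1$ and $\rho(w)\ge\kappa w^{-1-\kappa}$ for $w\le1$. For the lower bound on $\mu'(w)=\int2ve^{-2vw}\rho(v)\,dv$, restrict to $v\le1/(1+w)$. The other claims follow from $ye^{-y}\le1$ and the concavity of $\mu$.

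(2) The equality follows by differentiation. The function $w^2\rho(w)e^{w/\kappa}$ is nondecreasing and $m<\infty$, so $w^2\rho(w)\to0$ at zero. Integration by parts gives
$$u\lambda_j'(u)=t\int e^{-uw}\frac{(uw)^j}{j!}\Big(-1-\frac{w\rho'(w)}{\rho(w)}\Big)\rho(w)\,dw .$$
This lies between $0$ and $\lambda_j+(j+1)\lambda_{j+1}/(\kappa u)$. Nonnegativity gives $(j+1)\lambda_{j+1}\le j\lambda_j$, and the upper bound follows.

(3) For the first claim, restrict the integral defining $\lambda_j$ to $w\le1/t$. For the second, $\sum_j(j/u)^2\lambda_j=O(t)$, and
$$t^{-2}\sum_j\lambda_j\lesssim\int(w\wedge t^{-1})\rho_t\le\int w|\rho_t-\rho|+\int(w\wedge t^{-1})\rho\to0 .$$

(4) A loop at $w$ has probability at most $w^2$. A multiple edge between $v$ and $w$ has probability at most $2v^2w^2$. By the Mecke formula, the expected number is at most
$$Ct^2\int w^2\,\mathbb P(Y_w\le j)\,\rho(w)\,dw\lesssim t^2\int w^2e^{-t(w\wedge1)/C}\rho(w)\,dw .$$
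The range $w>1$ contributes $O(1)$. On $w\le1$, substitute $w=y/t$ and use $\rho(y/t)\lesssim(1\vee y^{-2})\rho(1/t)$. ∎

### S1.2 Proof of Theorem 3.1

Adding a node of weight $w$ changes $\sum_iF(d_i/t)$ through its own degree and through the degrees of its neighbours. We choose $F$ so that these two effects add up to $g(w)$, and then apply a Poincaré inequality. Assume $\|g\|_{\mathcal F}\le1$. The exponent $p=p(\kappa)$ may increase from line to line.

**Step 1: an integral equation.** Define two Markov kernels on $[0,\infty)$. Let
$$P(w,dv)=\frac{2ve^{-2vw}\rho(v)\,dv}{\mu'(w)},$$
and let $A(v,\cdot)$ be the law of $\mu^{-1}((Y_v+U)/t)$, with $U$ uniform on $[0,1]$ and independent of $Y_v$. Put $B=PA$.

The law $P(w,\cdot)$ decreases stochastically in $w$, so $P(w,[0,1])\ge P(0,[0,1])\gtrsim1$. Choose $w_0=w_0(\kappa)$ with $\mu(w_0)\ge2\mu(1)+2$. Markov's inequality gives $A(v,[0,w_0])\ge1/2$ for $v\le1$. Hence $B(w,[0,w_0])\gtrsim1$ for all $w$. For $w\le w_0$, the kernel $P(w,dv)$ dominates the fixed measure $ve^{-2vw_0}\rho(v)\,dv/m$, whose mass is bounded below.

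Thus $B^2$ satisfies Doeblin's condition, uniformly in $t$ and $\rho$. On bounded functions, $B^k$ converges geometrically in operator norm to a projection $B^\infty$ onto the constants. Consequently
$$(\mathrm{Id}+B)^{-1}=\tfrac12B^\infty+\sum_{k\ge0}(-1)^k(B^k-B^\infty)$$
has norm at most $C_\kappa$.

Let $r=g'/\mu'$, so that $|r(w)|\lesssim1+w$. Since $\mu^{-1}(y)\lesssim(1+y)^{1/\kappa}$, we have $A|r|(v)\lesssim(1+v)^p$. Stochastic monotonicity of $P$ then shows that $Br$ is bounded. The function $f=r-(\mathrm{Id}+B)^{-1}Br$ satisfies
$$f+PAf=r,\qquad|f(w)|\lesssim1+w.\tag{S1}$$
Define $F(y)=\int_0^yf(\mu^{-1}(y'))\,dy'$ and $\chi(k)=t\{F((k+1)/t)-F(k/t)\}$. Then $\mathbb E\chi(Y_v)=Af(v)$. Multiplying (S1) by $\mu'$ and integrating over $[0,w]$ yields
$$F(\mu(w))+\int K(v,w)\,\mathbb E\chi(Y_v)\,\rho(v)\,dv=g(w).\tag{S2}$$

**Step 2: regularity of $F$.** Lemma S1(1) gives $w|r'(w)|\lesssim(1+w)^2$ and
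$$w|(PAf)'(w)|\le\frac{\int4v^2we^{-2vw}|Af(v)|\rho(v)\,dv+w|\mu''(w)|\,|PAf(w)|}{\mu'(w)}\lesssim1+w .$$
So $w|f'(w)|\lesssim(1+w)^2$. At $y=\mu(w)$ we have $yF''(y)=\mu(w)f'(w)/\mu'(w)$. It follows that $|F'(y)|+y|F''(y)|\lesssim(1+y)^p$, and hence
$$|\chi(k)|\lesssim(1+k/t)^p,\qquad|\chi(k+1)-\chi(k)|\lesssim e(k):=\frac{(1+k/t)^p}{1+k}.\tag{S3}$$

**Step 3: the variance.** Let
$$X=\sum_iF(d_i/t)-\sum_ig(W_i),\qquad T_w=\frac1t\sum_iK(W_i,w)\chi(d_i).$$
Both are bounded by polynomials in $(S,D)$, so they are square integrable. Write $\mathsf D_w$ for the change caused by adding a node of weight $w$, and $Z_{iw}$ for the edge indicators of that node. By the Mecke formula, $\mathbb ET_w$ is the integral in (S2). Therefore
$$\mathsf D_wX=\{F(Y_w/t)-F(\mu(w))\}+\frac1t\sum_i\{Z_{iw}-K(W_i,w)\}\chi(d_i)+\{T_w-\mathbb ET_w\}.\tag{S4}$$

The first term has second moment at most
$$C\,\mathbb E\big[(1+w+Y_w/t)^p\,(Y_w/t-\mu(w))^2\big]\lesssim w(1+w)^p/t .$$
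Given the original weighted graph, the second term is a sum of independent centred variables. Its second moment is at most $t^{-1}\int K(v,w)\,\mathbb E\chi(Y_v)^2\rho(v)\,dv\lesssim w/t$.

For the third term, add a node of weight $z$. By (S3),
$$|\mathsf D_zT_w|\lesssim\frac wt\Big(z|\chi(Y_z)|+\sum_iZ_{iz}W_i\,e(d_i)\Big).$$
Poisson moment bounds and $v/\mu(v)\lesssim1+v$ give
$$v\,\|e(Y_v)\|_{L^2}\lesssim\frac{v(1+v)^p}{1+t\mu(v)}\lesssim\frac{(1+v)^{p+1}}t .$$
Expand the square of the sum and use the Mecke formula. The diagonal terms contribute $O(z/t)$. For the off-diagonal terms, use Cauchy–Schwarz, together with $e(k+1)\lesssim e(k)$ to allow for an edge between the two nodes. They contribute at most
$$C\Big(t\int K(v,z)\,v\,\|e(Y_v)\|_{L^2}\,\rho(v)\,dv\Big)^2\lesssim z^2 .$$
Thus $\mathbb E(\mathsf D_zT_w)^2\lesssim w^2z(1+z)^p/t^2$, and (B1) gives $\operatorname{Var}T_w\lesssim w^2/t$.

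We have shown that $\mathbb E(\mathsf D_wX)^2\lesssim w(1+w)^p/t$. A second application of (B1) gives $\operatorname{Var}X\lesssim\int w(1+w)^p\rho\lesssim1$. Take $F_0=-\mathbb EX$. ∎

### S1.3 Proof of Theorem 3.3

**Step 1: a Poisson sampling scheme.** Given the weights, let each atom $i$ be hit at the times of an independent Poisson process of rate $W_i$. Let $M_j(u)$ be the number of atoms hit exactly $j$ times by time $u$. For fixed $u$, these counts are independent Poisson variables with means $\lambda_j(u)$. By the mapping theorem, $M_{\ge j}(u)=\sum_{i\ge j}M_i(u)$ is a Poisson process in $u$ with rate $j\lambda_j(u)/u$.

Put $q(M,u)=\prod_je^{-\lambda_j(u)}\lambda_j(u)^{M_j}$, and define $\tilde q$ in the same way. Then
$$\Lambda(u)=\tilde q(M(u),u)/q(M(u),u)$$
is the likelihood ratio for the hitting times and their pattern of ties up to time $u$. In particular it is a martingale.

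Given the weights, draw $D\sim\mathrm{Poisson}(S^2)$ independently of the hits, and let $V$ be the time of hit number $2D$. Pairing the first $2D$ hits consecutively produces $\mathcal M_t$, whose degree counts are therefore $M(V)$. Given $S$, the variable $V$ has mean $2S$ and variance $6$. Also $S=mt+O_P(\sqrt t)$ and $D=S^2+O_P(t)$. Hence
$$V=2S+O_P(1),\qquad\mathbb P(u_-\le V\le u_+)\to1,\qquad y:=\frac{2D}V-\frac V2=O_P(1).\tag{S5}$$

Fix a value of $D$ and a pattern of ties among $2D$ draws, with block counts $M$. Let $\Upsilon$ be $S^{2D}$ times its conditional probability given the CRM. The multigraph with ordered edges shows this pattern with probability $\mathbb E[e^{-S^2}\Upsilon]/D!$. The Poisson scheme shows it at time $u$ with probability $u^{2D}\mathbb E[e^{-uS}\Upsilon]/(2D)!$, which equals $q(M,u)$ up to a combinatorial factor.

Let $\mathsf E_u$ denote expectation under the law of the CRM tilted by $e^{-uS}\Upsilon$. This is the auxiliary-variable posterior of James et al. (2009). Since $e^{-S^2}=e^{u^2/4}e^{-uS}e^{-(S-u/2)^2}$, we have for every $u>0$ and $\varepsilon>-1$
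$$\Lambda_t^{\mathcal M}=\frac{\tilde q(M,u)}{q(M,u)}\cdot\frac{\tilde{\mathsf E}_u\,e^{-(S-u/2)^2}}{\mathsf E_u\,e^{-(S-u/2)^2}},\qquad\mathsf E_u\,e^{-\varepsilon uS}=(1+\varepsilon)^{-2D}\,\frac{q(M,(1+\varepsilon)u)}{q(M,u)}.\tag{S6}$$
These identities are deterministic, so we may evaluate them at $u=V$ and $M=M(V)$. Inside $\mathsf E_V$, the variable $S$ is integrated out while $D$ and $V$ are held fixed.

**Step 2: the first factor in (S6).** Let $u=u_\pm$ and $a_j=\tilde\lambda_j(u)/\lambda_j(u)-1$. We have
$$\int\mathbb E\{g(\mathrm{Poisson}(uw)/u)-g(w)\}^2\rho_t(w)\,dw=O(1/t).\tag{S7}$$
So the vector with entries $\sqrt{\lambda_j/t}\,g(j/u)$ has squared norm tending to $\int g^2\rho$. Each entry tends to zero, so this vector is asymptotically orthogonal to $x$. By (3), $\sum_j\lambda_ja_j^2\to\sigma^2$.

Truncate $x$ to finitely many entries and $g$ to a bounded interval. This shows that $(a_j)$ is asymptotically within any prescribed $\ell^2(\lambda)$ distance of a sequence whose supremum tends to zero. Hence there are $\varepsilon_t\to0$ with
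$$\sum_j\lambda_ja_j^2\,\mathbf 1\{|a_j|>\varepsilon_t\}=o(\varepsilon_t^2).$$
With probability tending to one, $M_j(u)=0$ for all $j$ with $|a_j|>\varepsilon_t$. The sum of $M_j(u)a_j^2$ over the other $j$ has mean tending to $\sigma^2$ and variance $O(\varepsilon_t^2)$. Expanding $\log\Lambda(u)=\sum_j\{M_j(u)\log(1+a_j)-\lambda_ja_j\}$ and using (3), we get
$$\log\Lambda(u)=\Delta^\circ(u)-\frac{\sigma^2}2+o_P(1),\qquad\Delta^\circ(u)=\sum_j\Big(\frac{x_j}{\sqrt{\lambda_j(u)}}+\frac{g(j/u)}{\sqrt t}\Big)\{M_j(u)-\lambda_j(u)\}.$$
The same truncation and Lindeberg's theorem give $\Delta^\circ(u)\Rightarrow\mathcal N(0,\sigma^2)$ for every $(x,g)$.

Next, $\mathbb E\Lambda(u)^2=\exp(\sum_j\lambda_ja_j^2)$ has the same limit at $u_-$ and $u_+$. By the martingale property, $\mathbb E\{\Lambda(u_+)-\Lambda(u_-)\}^2\to0$. Doob's inequality and (S5) give $\Lambda(V)=\Lambda(u_-)+o_P(1)$.

**Step 3: the second factor tends to one.** Fix $z\in\mathbb R$ and let $\varepsilon=z/u_t$. The process
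$$\Lambda^\varepsilon(u)=q(M(u),(1+\varepsilon)u)/q(M(u),u)$$
is the likelihood ratio martingale for multiplying all weights by $1+\varepsilon$. By parts 2 and 3 of Lemma S1,
$$\sum_j\Big(\sqrt{\lambda_j((1+\varepsilon)u_+)}-\sqrt{\lambda_j(u_+)}\Big)^2=\varepsilon^2\,o(t^2)\to0.\tag{S8}$$
The corresponding Poisson laws are therefore close in Hellinger distance. So $\mathbb E|\Lambda^\varepsilon(u_+)-1|\to0$, and Doob's inequality gives $\sup_{u\le u_+}|\Lambda^\varepsilon(u)-1|\to0$ in probability.

The same statement holds for $\tilde q$ under $\tilde\rho_t$. It transfers to $\rho_t$ by contiguity, because $\log\Lambda(u_+)$ is tight.

Since $2D/u_t^2\to1/2$ in probability, (S6) now gives
$$\mathsf E_V\,e^{-z(VS-2D)/u_t}=e^{2D\{\varepsilon-\log(1+\varepsilon)\}}\Lambda^\varepsilon(V)\to e^{z^2/4}\tag{S9}$$
in probability, and likewise for $\tilde{\mathsf E}_V$. Pass to subsequences on which this holds almost surely for all rational $z$. Then both tilted laws of $S-2D/V$ converge weakly to $\mathcal N(0,1/2)$. Both expectations in the second factor of (S6) thus equal $2^{-1/2}e^{-y^2/2}+o_P(1)$. As $y$ is tight, their ratio tends to one. Therefore
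$$\log\Lambda_t^{\mathcal M}=\Delta^\circ(u_-)-\sigma^2/2+o_P(1).\tag{S10}$$

**Step 4: passage to the simple graph.** Fix $j$ and write $\lambda_j=\lambda_j(u_t)$. By Lemma S1(2), $\lambda_j(u)/\lambda_j\to1$ uniformly on $[u_-,u_+]$. Apply Doob's inequality to the compensated processes $M_{\ge j}$ and $M_{\ge j+1}$ on this interval. It gives
$$M_j(V)-\lambda_j(V)=M_j(u_-)-\lambda_j(u_-)+O_P\big(t^{-1/6}\sqrt{\lambda_j}\big).$$
Theorem 3.1 and (S5) give $V-2\hat S=O_P(1)$. With Lemma S1, this yields
$$\lambda_j(V)-\lambda_j(2\hat S)=O_P(\lambda_j/t),\qquad M_j(V)-N_{t,j}=O_P(\lambda_j/t).$$
Both errors are $o_P(\sqrt{\lambda_j})$, because $\lambda_j=o(t^2)$.

Each normalized count in (4) thus differs by $o_P(1)$ from its counterpart in $\Delta^\circ(u_-)$. Choose $J_t\to\infty$ so slowly that the first $J_t$ absolute differences still sum to $o_P(1)$. The terms involving $x_j$ with $j>J_t$ have total variance $\sum_{j>J_t}x_j^2\to0$.

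By (S7), the part of $\Delta^\circ(u_-)$ involving $g$ equals $t^{-1/2}\{\sum_ig(W_i)-t\int g\rho_t\}+o_P(1)$. By Theorem 3.1 we may replace the sum by $\hat S(g)$. Hence $\Delta^\circ(u_-)=\Delta_t(x,g)+o_P(1)$.

Finally, $\Lambda_t^{\mathcal M}$ has mean one and, by (S10), converges in law to a variable of mean one. It is therefore uniformly integrable. So it is approximated in $L^1$, as $t\to\infty$ and then $k\to\infty$, by the $\mathcal G_t$-measurable variable $k\wedge e^{\Delta_t(x,g)-\sigma^2/2}$. Since $\Lambda_t^{\mathcal G}=\mathbb E[\Lambda_t^{\mathcal M}\mid\mathcal G_t]$, we obtain $\mathbb E|\Lambda_t^{\mathcal M}-\Lambda_t^{\mathcal G}|\to0$. The expansion of $\log\Lambda_t^{\mathcal G}$ follows. ∎

### S1.4 Proof of Proposition 3.4

Step 1 of Section S1.3 remains valid with $S=\gamma t+\sum_iW_i$ and $u_t=2(m+\gamma)t$, and with $\gamma tu$ added to $\lambda_1(u)$. Put
$$p=\frac\gamma{m+\gamma},\qquad X=\frac{M_1(V)-\lambda_1(V)}V .$$
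Then $X$ is tight by Doob's inequality, and $\lambda_1(V)/V^2\to p/2$ in probability.

Let $q_h$ correspond to deterministic mass $\gamma t+h$. Only $\lambda_1$ depends on $h$. For bounded $h$, a Taylor expansion gives
$$\log\frac{q_h(M(V),V)}{q_0(M(V),V)}=\frac2p\Big(hX-\frac{h^2}2\Big)+o_P(1).\tag{S11}$$
These models are mutually contiguous for observation up to time $u_+$.

Multiply the CRM of model $h$ by $1+\varepsilon$, with $\varepsilon=z/u_t$. Apply (S8) to the atomic part. It shows that the result is asymptotically indistinguishable from model $h'=h+\varepsilon(\gamma t+h)$, where $h'\to h+zp/2$. Using Doob's inequality, contiguity and (S11), we find that the left side of (S9), computed in model $h$, equals
$$\exp\{z(X-h)+(1-p)z^2/4+o_P(1)\}.$$
The tilted law of $S-2D/V$ is thus asymptotically $\mathcal N(h-X,(1-p)/2)$. The second factor in (S6), for $h=1$ against $h=0$, has logarithm $-\{2(y-X)+1\}/(2-p)+o_P(1)$. Adding (S11),
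$$\log\Lambda_t^{\mathcal M}=\frac4{p(2-p)}\Big(X-\frac{py}2-\frac12\Big)+o_P(1).$$

We have $y=2\sqrt D-V+o_P(1)$. The proof of Lemma S1(4) gives $M_1(V)=N_{t,1}+o_P(t)$. The derivative of $\lambda_1(u)/u$ is $-2\lambda_2(u)/u^2=o(1)$. Therefore
$$X-\frac{py}2=\frac{N_{t,1}-\lambda_1(2S)}{2S}-p(\sqrt D-S)+o_P(1).\tag{S12}$$

Condition on the weights and all the simple edges. This fixes $\Lambda_t^{\mathcal G}$, $S$ and $N_{t,1}$, while $D$ is a constant plus a sum of independent zero-truncated Poisson variables. With probability tending to one, order $t^2$ of them belong to edges with both weights in $[1,2]$. By (B2), each value of $D$ then has conditional probability $O(1/t)$.

By (S12), the event $|\log\Lambda_t^{\mathcal M}-\log\Lambda_t^{\mathcal G}|\le\epsilon$ confines $D$ to $O(\epsilon t)$ values, up to an event of vanishing probability. Its limiting probability is thus at most $C\epsilon$. Since $\log\Lambda_t^{\mathcal M}$ is tight, the first claim follows.

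It also follows that
$$\mathbb E\sqrt{\Lambda_t^{\mathcal G}}-\mathbb E\sqrt{\Lambda_t^{\mathcal M}}=\mathbb E\,\frac{\big(\sqrt{\Lambda_t^{\mathcal M}}-\sqrt{\Lambda_t^{\mathcal G}}\big)^2}{2\sqrt{\Lambda_t^{\mathcal G}}}$$
stays bounded away from zero. The Hellinger affinity is uniformly continuous in total variation and cannot decrease under randomization. This proves the second claim. ∎

## S2 Proofs of Section 4

### S2.1 Proof of Proposition 4.1

We first treat mGG. Let $u=u_\pm$, and extend $p_j$ by zero to negative arguments. Integrating (2) gives
$$\lambda_j^\theta(u)=te^a\varrho^j\int_0^\alpha p_j(s)e^{s\ell}\,ds=\bar n\,\varrho^j\,\mathbb Ep_j(\alpha-X/\ell),\tag{S13}$$
where $X$ is standard exponential and
$$\varrho=\frac u{u+b},\qquad\ell=\zeta+\log(u+b),\qquad\bar n=\frac{te^{a+\alpha\ell}}\ell .$$
Write $\lambda_j$ and $\varrho_0$ for the values at $\theta_t$, and put $\delta=\tilde\theta_t-\theta_t$. By (5), $\delta_b=O(t^{-1/2})$ and the other components of $\delta$ are $O(L^3/\sqrt n)$.

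**Changing $b$.** The integrand in (S13), including $\varrho^j$, depends on $b$ through $(u+b)^{s-j}$. Changing $b$ alone therefore multiplies $\lambda_j$ by
$$1-j\delta_b/u+O\big((t^{-3/2}+j^2t^{-3})\,e^{Cjt^{-3/2}}\big).$$
By Lemma S1(1),
$$\sum_j\lambda_je^{Cjt^{-3/2}}=O(t^2),\qquad\sum_j\lambda_j(j/t)^4e^{Cjt^{-3/2}}=O(t).$$
So the remainder has squared $\ell^2(\lambda)$ norm $O(1/t)$. This step produces the tangent component $g(w)=-h_4w$.

**Changing the other parameters.** Now move $(\alpha,a,\zeta)$ linearly to their values in $\tilde\theta_t$. Write $s_X=\alpha-X/\ell$. The derivative along this segment is
$$\dot\lambda_j=\bar n\varrho^j\Big[\{\delta_a+(\alpha-1/\ell)\delta_\zeta+\ell\delta_\alpha\}\,\mathbb Ep_j(s_X)+\{\delta_\alpha+\delta_\zeta/\ell^2\}\,\mathbb Ep_j'(s_X)-\frac{\delta_\zeta}{\ell^3}E_j\Big],$$
where $E_j=\ell\,\mathbb E[(1-X)\{p_j'(s_X)-p_j'(\alpha)\}]$. Uniformly on the segment, $\bar n/n\to1$, $\ell=L+O(t^{-1/3})$ and $\alpha=\alpha_t+O(L^3/\sqrt n)$. Hence
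$$\dot\lambda_j=\sqrt n\,\varrho^j\Big[(h_1+o(1))\,\mathbb Ep_j(s_X)+\frac{h_2+o(1)}\omega\,\mathbb Ep_j'(s_X)+\frac{h_3+o(1)}\omega E_j\Big],\tag{S14}$$
with $o(1)$ terms that do not depend on $j$.

For fixed $j$, dominated convergence gives $\mathbb Ep_j'(s_X)\to p_j'(\alpha_*)$ and $E_j\to p_j''(\alpha_*)$. Also $\mathbb Ep_1(s_X)\to\alpha_*$. For $j\ge2$, write $p_j(s)=(1-s)\bar p_j(s)$, where $\bar p_j(s)=\frac sj\prod_{i=2}^{j-1}(1-s/i)$. Then $\omega^2\,\mathbb Ep_j(s_X)\to\bar p_j(\alpha_*)>0$. Moreover,
$$\bar p_j(1)=\frac1{j(j-1)},\qquad p_j'(1)=-\bar p_j(1),\qquad p_j''(1)=2\bar p_j(1)(H_{j-2}-1).$$
Thus $\dot\lambda_j/\sqrt{\lambda_j}\to x_j(h)$ for each $j$, uniformly on the segment.

We now find a square-summable bound, with constants independent of $j$. For $j\ge2$ and $s\in[0,1]$, the product formula gives
$$p_j(s)\asymp s(1-s)j^{-1-s},\qquad|p_j'(s)|+|p_j''(s)|\lesssim j^{-1-s}\log^2j .$$
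Restricting (S13) to $X\in[1,2]$ gives $\lambda_j\gtrsim n\omega^{-2}\varrho_0^j\,j^{-1-\alpha_t}$.

In (S14), use $1-s_X\lesssim\omega^{-2}(1+X)$ for the first term. For $E_j$, use the mean value theorem when $s_X\ge0$, and $\ell\le X/\alpha$ otherwise. This gives
$$|\dot\lambda_j|\lesssim\frac{\sqrt n}\omega\,\varrho^j\,j^{-1-\alpha}\log^2j\ \,\mathbb E\big[(1+X)^2j^{(X/\ell)\wedge\alpha}\big].$$
For $j\le\sqrt t$ the expectation is bounded, since $j^{X/\ell}\le e^{2X/3}$. For $j>\sqrt t$, use $j^r\lesssim(1+j/t)e^{r\ell}$ for $r\in[0,1]$. The expectation is then $O((1+j/t)L^3)$, and $L\lesssim\log j$. Since $\varrho^2/\varrho_0\le e^{-1/(Ct)}$, we obtain for large $t$
$$|\dot\lambda_j|/\sqrt{\lambda_j}\lesssim j^{-1-\alpha+(1+\alpha_t)/2}\log^5j\lesssim j^{-1/2-\alpha_*/4}.$$
So $\dot\lambda_j/\sqrt{\lambda_j}\to x_j(h)$ in $\ell^2$, uniformly on the segment. Integrating along the segment proves (3).

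For mGG$_1$, the omitted coordinate is $h_3=-h_2/L\to0$. For GG, $\lambda_j^\theta(u)=te^{a+\alpha\ell}\varrho^jp_j(\alpha)$, and the same argument applies with $X=0$.

**The information.** For $\alpha<1$, we have $p_j'/p_j\sim-\log j$ and $p_j''/p_j\sim\log^2j$. The three sequences in (6) are therefore linearly independent, so $I$ is positive definite.

For $\alpha=1$, the weights $1/(j(j-1))$, $j\ge2$, sum to one. Summation by parts gives
$$\sum_{j\ge2}\frac{H_{j-2}}{j(j-1)}=\sum_{k\ge1}\frac1{k(k+1)}=1,\qquad\sum_{j\ge2}\frac{H_{j-2}^2}{j(j-1)}=\sum_{k\ge1}\frac{2H_k-1/k}{k(k+1)}=1+\frac{\pi^2}6 .$$
By (7), $\|x(h)\|^2=h_1^2+h_2^2+(2\pi^2/3)h_3^2$. ∎

### S2.2 Secondary lemmas

We use the following *splitting property*, a form of the $p$-sampling of Veitch and Roy (2019). Let $s\le t$. Assign each node independently to one of $\lfloor t/s\rfloor$ classes, each with probability $s/t$, and discard it otherwise. By Poisson colouring, the induced subgraphs are independent copies of $\mathcal G_s$ once isolated nodes are removed.

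**Lemma S2.** *In each family, $P^{\mathcal G}_{\theta_k,1}\to P^{\mathcal G}_{\theta_*,1}$ in total variation if and only if $\theta_k\to\theta_*$.*

**Proof.** Write $\rho_k=\rho_{\theta_k}$ and $\rho_*=\rho_{\theta_*}$. If $\theta_k\to\theta_*$, couple the weights through the intensity $\rho_k\wedge\rho_*$. The unshared atoms have expected mass $\int w|\rho_k-\rho_*|\to0$. They are thus all isolated with probability tending to one.

Conversely, suppose that the graph laws converge. The nodes with a loop form a Poisson process with finite intensity $(1-e^{-w^2})\rho_k(w)$. Its total mass must converge to that for $\rho_*$. Let $\nu_k$ and $\nu_*$ be the normalized intensities. For each $r$, the graph with kernel $K$ on $r$ independent $\nu_k$-distributed weights converges in law to the corresponding graph for $\nu_*$.

Let $\nu$ be a subsequential limit of $\nu_k$ on $[0,\infty]$. The limiting probability that $r$ nodes are pairwise nonadjacent is at least $\nu(\{0\})^r$. Under $\nu_*$, for every $\epsilon>0$ and $r\ge2$, this probability is at most
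$$2^r\nu_*((0,\epsilon))^{r/2}+e^{-\epsilon^2r(r-2)/4}.$$
Hence $\nu(\{0\})=0$. As $K$ is continuous on $(0,\infty]^2$, the laws $\nu$ and $\nu_*$ generate the same random graphs.

By (B3) there is a coupling $(X,X')$ of $\nu$ and $\nu_*$ such that two independent copies satisfy $X_1X_2=X_1'X_2'$. The independent, identically distributed ratios $X_i/X_i'$ have product one, so they equal one. Thus $\nu=\nu_*$. By monotonicity of the intensities, $\rho_k\to\rho_*$ pointwise.

Write $w\rho_k(w)=e^{-b_kw}\int_0^1w^{-s}\varpi_k(ds)$. The values at $w=1$ and $w=2$ show that $b_k$ and the mass of $\varpi_k$ are bounded. Any subsequential limit $(b,\varpi)$ represents $\rho_*$. Letting $w\to\infty$ gives $b=b_*$, and uniqueness of Laplace transforms gives $\varpi=\varpi_*$.

For GG this finishes the proof. For mGG and mGG$_1$ it shows that $e^{a_k+\zeta_ks}\mathbf 1\{s<\alpha_k\}\,ds$ converges vaguely on $(0,1)$ to the corresponding measure for $\theta_*$. Hence $\liminf\alpha_k\ge\alpha_*$. The masses of two disjoint subintervals of $(0,\alpha_*)$ of equal length then give $(a_k,\zeta_k)\to(a_*,\zeta_*)$, and $\alpha_k\to\alpha_*$ follows. ∎

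**Lemma S3.** *There is a universal constant $C$ such that, for every intensity $\rho_\theta$ and every integer $r\ge1$,*
$$\int_0^\infty\mathbb P(1\le N_s\le r)^{1/2}\,\frac{ds}s\le C\log(2r).$$

**Proof.** The probability that $\mathcal G_s$ is empty decreases continuously from one to zero. Let it equal $1/2$ at $s_0$. For $s\le s_0$, splitting gives $1/2\le\mathbb P(N_s=0)^{\lfloor s_0/s\rfloor}$, so $\mathbb P(N_s\ge1)\le2s/s_0$.

For $s\ge8rs_0$, the variable $N_s$ dominates a binomial variable with parameters $\lfloor s/s_0\rfloor$ and $1/2$. Hence $\mathbb P(N_s\le r)\le e^{-\lfloor s/s_0\rfloor/8}$. Bound the probability by one in the remaining range and integrate. ∎

### S2.3 Proof of Theorem 4.2

We follow the classical scheme of a local expansion combined with tests (Le Cam, 1973; van der Vaart, 1998, Chapter 10). The splitting property supplies the independent samples needed for the tests. Write $\Lambda_t^{\mathcal G}(h)$ for the likelihood ratio at $\theta_t+R_t^{-1}h$, and $\pi_t(h)$ for the prior density there. Integrals in $h$ are over $R_t(\Theta-\theta_t)$.

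**Bounded $h$.** Fix $k,r<\infty$. Apply Theorem 3.3 and Proposition 4.1 along arbitrary convergent sequences of local parameters. With uniform integrability, they give
$$\sup_{|h|\le r}\mathbb E\Big[\big|\Lambda_t^{\mathcal G}(h)-e^{h^\top\Delta_t-h^\top Ih/2}\big|\,;\,|\Delta_t|\le k\Big]\to0 .$$
Since $\Delta_t$ is tight,
$$\int_{|h|\le r}\big|\Lambda_t^{\mathcal G}(h)-e^{h^\top\Delta_t-h^\top Ih/2}\big|\,dh\to0\quad\text{in probability}.\tag{S15}$$
On this ball, $\pi_t$ converges uniformly to a positive constant. For large $t$, the domain of integration contains half of the ball. The Gaussian integral is therefore bounded away from zero in probability, and its tail outside the ball is small for large $r$.

It remains to construct, for each $\epsilon>0$, a radius $r$ and tests $\varphi_t$ such that
$$\limsup_t\mathbb E_{\theta_t}\varphi_t\le\epsilon,\qquad\limsup_t\int_{|h|>r}\mathbb E_{\theta_t+R_t^{-1}h}(1-\varphi_t)\,\pi_t(h)\,dh\le\epsilon.\tag{S16}$$
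Indeed, the last integral is the expectation of $(1-\varphi_t)\int_{|h|>r}\Lambda_t^{\mathcal G}\pi_t\,dh$ under $\theta_t$. So (S15), (S16) and Markov's inequality imply the theorem.

**Tests on one annulus.** Write $R_s^\vartheta$ for the matrix (5) at size $s$ and centre $\vartheta$. Doubling $s$ increases $L$ by $\log2$ and changes $n$ and $\omega$ by bounded factors. It changes the expression in braces in $h_2$ by $O(|\delta_\zeta|/L^3)$, and that in $h_1$ by $O(|\delta_\alpha+\delta_\zeta/L^2|+|\delta_\zeta|/L^3)$. So there is $C_0>1$ such that
$$|R_{2s}^\vartheta\delta|\le C_0|R_s^\vartheta\delta|\tag{S17}$$
for all large $s$ and all $\vartheta$ near $\theta_*$.

Choose $r_0$ with $\mathbb P(|\mathcal N(0,I^{-1})|\ge r_0/2)<1/8$. We claim that there is $s_*$ such that, for all $s\ge s_*$ and all $\vartheta$ near $\theta_*$, some test based on $\mathcal G_s$ has both errors at most $1/4$ for
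$$\vartheta\quad\text{against}\quad\{\theta:\ r_0\le|R_s^\vartheta(\theta-\vartheta)|\le C_0r_0\}.$$
Otherwise the claim fails along sequences $s\to\infty$ and $\vartheta_s\to\theta_*$. Along these sequences, reject when $|I^{-1}\Delta_s|>r_0/2$. By Le Cam's third lemma, $I^{-1}\Delta_s\Rightarrow\mathcal N(h,I^{-1})$ under any local parameters tending to $h$. By compactness of the annulus, both errors are eventually below $1/4$. This is a contradiction.

Enlarge $s_*$ so that (S17) holds for $s\ge s_*$. Choose a small, relatively compact neighbourhood $O$ of $\theta_*$ in $\Theta$ such that $|R_s^\vartheta(\theta-\vartheta)|<r_0$ for all $\theta,\vartheta\in O$ and $s\in[s_*,2s_*]$.

**Alternatives in $O$.** Put $s_l=t2^{-l}$. For every $l\ge l_0$ with $s_l\ge s_*$, split $\mathcal G_t$ into $2^l$ independent graphs of size $s_l$. Apply the annulus test centred at $\theta_t$ to each and take a majority vote. By Hoeffding's inequality, both errors of this vote are at most $e^{-2^l/8}$. Reject if any vote rejects.

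Let $r=C_0^{l_0}r_0$. Suppose that $\theta\in O$ and that $h=R_t(\theta-\theta_t)$ satisfies $|h|>r$. Take the largest $l$ with $s_l\ge s_*$ and $|R_{s_l}^{\theta_t}(\theta-\theta_t)|\ge r_0$. The choice of $O$ forces $s_{l+1}\ge s_*$. By maximality and (S17), $\theta$ lies in the annulus at size $s_l$, and $|h|\le C_0^{l+1}r_0$. In particular $l\ge l_0$.

The type I error and the contribution of $O$ to the integral in (S16) are therefore both at most
$$C\sum_{l\ge l_0}C_0^{4l}e^{-2^l/8}.$$
This is less than $\epsilon/2$ when $l_0$ is large.

**Alternatives outside $O$.** By Lemma S2, the laws $P^{\mathcal G}_{\theta,1}$ with $\theta\notin O$ stay a fixed distance from $P^{\mathcal G}_{\theta_*,1}$. Choose a finite set of graphs carrying almost all the mass of $P^{\mathcal G}_{\theta_*,1}$. For each $\theta\notin O$, the probability of one of these graphs differs from its value at $\theta_*$ by at least a fixed amount.

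Compare the frequencies of these graphs among $\lfloor t\rfloor$ independent pieces of size one. Since $P^{\mathcal G}_{\theta_t,1}\to P^{\mathcal G}_{\theta_*,1}$, this gives a test of $\theta_t$ against $\Theta\setminus O$ with both errors $O(e^{-t/C})$. Let $\varphi_t$ also reject when this test does, and when $N_t\notin[1,t^3]$. The additional type I error vanishes. For $\theta\notin O$, Cauchy–Schwarz gives
$$\mathbb E_\theta(1-\varphi_t)\lesssim e^{-t/(2C)}\,\mathbb P_\theta(1\le N_t\le t^3)^{1/2}.$$
Integrate in $a$ using Lemma S3, and then against the proper prior of the other parameters. The result is $O(e^{-t/(2C)}\log t)$. The Jacobian $|\det R_t|$ grows polynomially, so this contribution to (S16) vanishes. ∎

### S2.4 Proof of Theorem 4.3

By compactness it suffices to treat a sequence $\theta_t\to\theta_*$. By Bayes' formula, the $L^1$ distance between the conditional laws of $\mathcal M_t$ given $\mathcal G_t$, at local parameters $h$ and $0$, equals
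$$\frac{\mathbb E\big[\,|\Lambda_t^{\mathcal M}(h)-\Lambda_t^{\mathcal G}(h)|\ \big|\ \mathcal G_t\big]}{\Lambda_t^{\mathcal G}(h)}.$$
Its posterior mean is at most
$$2\,\Pi(|h|>r\mid\mathcal G_t)+\frac{\int_{|h|\le r}\mathbb E\big[\,|\Lambda_t^{\mathcal M}(h)-\Lambda_t^{\mathcal G}(h)|\ \big|\ \mathcal G_t\big]\,\pi_t(h)\,dh}{\int\Lambda_t^{\mathcal G}(h)\,\pi_t(h)\,dh}.$$
The numerator tends to zero in $L^1$, by Theorem 3.3 and Proposition 4.1. The denominator is bounded away from zero in probability, by (S15). The first term is small for large $r$, by Theorem 4.2.

The posterior mean is bounded by two, so its expectation tends to zero. This expectation bounds the total variation distance in the statement. ∎

### S2.5 Proof of Corollary 4.4

For mGG and $u=u_\pm$, the Laplace exponent of (2) gives
$$\sum_{j\ge1}\lambda_j(u)=te^a\int_0^\alpha e^{s\ell}\,ds+O(t)\sim n,\qquad\sum_{j\ge2}\lambda_j(u)=te^a\int_0^\alpha(1-s)e^{s\ell}\,ds+O(t)\sim\frac n{\omega^2}.$$
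For GG the first sum is $te^a\{(u+b)^\alpha-b^\alpha\}\sim n$. Bound $M_{\ge1}(V)$ and $M_{\ge2}(V)$ by their Poisson-distributed values at $u_\pm$, and use Lemma S1(4). This gives $N_t/n\to1$ and, for mGG, $\omega^2\tilde N_{t,2}/n\to1$ in probability. Under the hypothesis of the corollary, $\omega^2\sim L$. Hence $\hat\sigma_t/\sigma_t\to1$ in probability.

By (5), $\delta_\alpha=(h_2+Lh_3)/(\omega\sqrt n)$. So $(1-\alpha)/\sigma_t$ is an affine function of $h$ whose coefficients converge to those of $z-\pi\sqrt{2/3}\,h_3$. On bounded sets of $h$, the only constraint is that this function be nonnegative. Since $(I^{-1})_{33}=3/(2\pi^2)$, Theorem 4.2 gives part 1.

The median of $\mathcal N_+(y)$ is continuous and strictly increasing in $y$. The rejection probability therefore tends to $\mathbb P(z+\mathcal N(0,1)>z_\epsilon)$, which is part 2.

For part 3, choose $h_t=(0,0,h_{3,t},0)$ so that $\theta_t+R_t^{-1}h_t$ has $\alpha=1$. Then $h_t$ converges and $h_t^\top Ih_t\to z^2$. By Theorem 3.3 and Proposition 4.1, the multigraph experiment for this null sequence against $\theta_t$ converges to that for $\mathcal N(0,1)$ against $\mathcal N(z,1)$. The Neyman–Pearson lemma gives the bound. ∎

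## S3 Background material

**(B1) Poincaré inequality** (Last, Nestmann and Schulte, 2021, Section 5). Consider a Poisson process with diffuse $\sigma$-finite intensity $\nu$, whose pairs of points carry independent, identically distributed marks. For a square-integrable functional $X$, let $\mathsf D_wX$ be the change caused by adding a point $w$ with fresh marks. Then
$$\operatorname{Var}X\le\int\mathbb E(\mathsf D_wX)^2\,\nu(dw).$$
The multivariate Mecke formula for this setting is in their Section 4.

**(B2) Kolmogorov–Rogozin inequality** (Petrov, 1975, Chapter III). If $X_1,\dots,X_k$ are independent and integer valued, and $\max_x\mathbb P(X_i=x)\le1-\epsilon$ for each $i$, then
$$\max_x\mathbb P(X_1+\dots+X_k=x)\le C/\sqrt{\epsilon k}.$$

**(B3) Uniqueness of graphons** (Borgs, Chayes and Lovász, 2010; Lovász, 2012, Chapter 13). Suppose that symmetric $[0,1]$-valued kernels $K$ and $K'$ on standard probability spaces generate the same random graph law for every number of nodes. Then there is a coupling $(X,X')$ of the two probability measures such that $K(X_1,X_2)=K'(X_1',X_2')$ almost surely for two independent copies.
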